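# The Optimal Conditioning of the Frequency-Domain Fundamental Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The frequency-domain version of Willems' fundamental lemma represents all length-$L$ trajectories of a linear system by a matrix of sampled sinusoids. In this paper, we determine how well conditioned this matrix can be. For every minimal system of positive order, the smallest condition number over all frequencies, input directions and amplitudes converges exponentially in $L$ to $1/\beta$. Here, $\beta\leqslant 1/\sqrt2$ is the smaller of the Glover–McFarlane stability margin and its time-reversed counterpart. The limit is attained, without a model, by orthonormalizing frequency-response samples on a sufficiently fine uniform grid. Time-domain data face no such limit: for all sufficiently large $L$, there exist trajectories whose Hankel matrix has condition number exactly one, and the least number of such trajectories is the rank of the output matrix. We also show that, to first order and for long horizons, the orthonormalized data amplify measurement errors by at most $1/\beta$. In the same regime, no method does better in the worst case if there are at least as many outputs as inputs.

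## I. Introduction

Frequency-response-function (FRF) measurements are among the most widely available descriptions of a plant. Meijer, Nouwens, Dolk and Heemels [1] showed that they can replace the time series in Willems' fundamental lemma [2], [3]. If the sampled input spectra are collectively persistently exciting, then the corresponding sinusoids span all trajectories of a given length, even for an unstable plant. An earlier version for stable plants is found in [4], and a recent periodic version in [5]. As far as spans are concerned, sinusoids are therefore as good as time series.

The two kinds of data differ, however, in one respect. A sinusoid has the same amplitude at both ends of the time window as in its middle, so a transient has to be synthesized by cancellation. This raises the question: *what does the absence of transients cost, if the experiment is designed as well as possible?* We measure this cost by the condition number of the data matrix.

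Quantitative versions of the fundamental lemma [6], [7] bound the smallest singular value of a time-domain data matrix from below, given sufficient excitation. They do not identify the best value that an experiment can achieve. The gap between finite-horizon behaviors was introduced in [8], and its effect on prediction was analyzed in [9]. The constants in our answer are familiar from robust control and model reduction [10]–[13], and data-driven computation of the stability margin is considered in [14]. To our knowledge, these constants have not been related to the optimal conditioning of the fundamental lemma.

Our contributions, for minimal systems of order at least one, are as follows:

- (a) We find the long-horizon limit of the optimal condition number of frequency-domain data, and a model-free design that attains it (Theorem 1).
- (b) We show that, for long horizons, time-domain data can be perfectly conditioned, and we find the least number of trajectories needed (Theorem 2).
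- (c) We bound the error caused by inexact FRF measurements, with a constant that remains bounded as the horizon grows. We also give a first-order lower bound for all methods, which matches if there are at least as many outputs as inputs (Theorem 3).

Section II states the problem, Section III contains (a) and (b), and Section IV contains (c) and an example. Section V concludes the paper. The proofs are collected in the Appendix.

**Notation.** We write $j=\sqrt{-1}$, and $(\cdot)^\top$ and $(\cdot)^{\mathsf H}$ for the transpose and the conjugate transpose. Norms are Euclidean or spectral, and the energy of a signal is its squared norm. Singular values are ordered as $\sigma_1\geqslant\sigma_2\geqslant\cdots$. The gap between two subspaces is the norm of the difference of their orthogonal projectors. We let $W_L(\omega)=(1,e^{j\omega},\dots,e^{j\omega(L-1)})^\top$. The columns of the Hankel matrix $H_L(w)$ are the successive length-$L$ windows of $w$.

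## II. Problem statement

Consider the controllable and observable system
$$
\Sigma:\quad x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
$$
with $n\geqslant1$ states, $m$ inputs and $p$ outputs. No stability assumption is made. Let $w_k=(u_k,y_k)\in\mathbb R^q$, $q=m+p$. We denote the space of length-$L$ trajectories $(w_0,\dots,w_{L-1})$ by $\mathcal B_L$, and its orthogonal projector by $P_L$. For $L\geqslant n$, this space has dimension
$$r=mL+n,$$
and each of its elements determines a unique state sequence $x_0,\dots,x_L$.

The *graph* of $\Sigma$ at the frequency $\omega$ is
$$
\mathcal G(\omega)=\{(U,Y)\in\mathbb C^q: e^{j\omega}X=AX+BU,\ Y=CX+DU\text{ for some }X\in\mathbb C^n\}.
$$
By minimality, $X$ is unique, and $\mathcal G(\omega)$ has dimension $m$ and depends smoothly on $\omega$. Away from the eigenvalues of $A$, it is the graph of the transfer function $G(e^{j\omega})$.

**Definition 1.** A *frequency-domain data set* is a finite list of pairs $(\omega_i,V_i)$ with $\omega_i\in[0,\pi]$ and $V_i\in\mathcal G(\omega_i)$, in which frequencies may repeat. Its data matrix is
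$$
\Gamma_L=\begin{bmatrix}\operatorname{Re}F&\operatorname{Im}F\end{bmatrix},
$$
where $F$ has the columns $W_L(\omega_i)\otimes V_i$.

Up to permutations, this is the matrix in [1, Theorem 1]. We also admit $\omega_i=\pi$, which by continuity does not affect the infimum below. For a matrix $\Gamma$ with columns in $\mathcal B_L$, let
$$
\kappa(\Gamma)=\sigma_1(\Gamma)/\sigma_r(\Gamma),
$$
with $\kappa(\Gamma)=\infty$ if its rank is less than $r$. The lemma of [1] gives conditions under which $\kappa(\Gamma_L)$ is finite. Our aim is to determine
$$
\kappa_L^\star=\inf\{\kappa(\Gamma_L):\text{all frequency-domain data sets of }\Sigma\}.
$$
The data set may have any size, and may be chosen with full knowledge of $\Sigma$. Like any condition number, $\kappa_L^\star$ depends on the units of $u$ and $y$, which we regard as fixed.

## III. Main results

### A. Past and future energy

For $\xi\in\mathbb R^n$, let $E_+\xi$ be the least-energy trajectory on $k\geqslant0$ with $x_0=\xi$. Let $E_-\xi$ be the least-energy trajectory on $k<0$ that arrives at $x_0=\xi$. Controllability ensures that both exist, and they are linear in $\xi$. We write
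$$
\|E_\pm\xi\|^2=\xi^\top K_\pm\xi .
$$
Observability gives $K_\pm\succ0$. The matrices $K_+$ and $K_-^{-1}$ are the usual solutions of the control and filter Riccati equations with unit weights.

By the principle of optimality, the states along $E_\pm\xi$ are $x_{\pm k}=A_\pm^k\xi$ for some matrices $A_\pm$. These are Schur, since the state of a finite-energy trajectory tends to zero. We fix $\rho<1$ larger than both spectral radii. Constants denoted by $c$, or implied by $O(\cdot)$, depend only on $\Sigma$ and $\rho$, unless stated otherwise.

We choose state coordinates in which
$$
K_+=\operatorname{diag}(s_1^2,\dots,s_n^2),\qquad K_-=I-K_+,\qquad 1>s_1\geqslant\dots\geqslant s_n>0. \tag{1}
$$
Let $\tau_1\leqslant\dots\leqslant\tau_{2n}$ be the numbers $s_i$ and $\sqrt{1-s_i^2}$ in increasing order, and let $\tau_i=1$ for $i>2n$. We define
$$
\beta=\tau_1=\min\Big\{s_n,\sqrt{1-s_1^2}\Big\}\leqslant 1/\sqrt2 .
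$$

These invariants are classical. The ratios $s_i/\sqrt{1-s_i^2}$ are the LQG characteristic values [10], and the $s_i$ are the Hankel singular values of the normalized coprime factors. The number $\sqrt{1-s_1^2}$ is the optimal robust stability margin of Glover and McFarlane [11]. Reversing time exchanges $K_+$ and $K_-$, and turns this margin into $s_n$; see [12] for margins in both time directions. The weakest link between past and future also governs the optimal model reduction in [13]. Our proofs use only (1).

For $\ell\geqslant n$, let $\mathcal Z_\ell\subset\mathcal B_\ell$ consist of the trajectories with $x_0=x_\ell=0$. Let $E_\ell(\xi,\xi')$ be the least-energy element of $\mathcal B_\ell$ with $x_0=\xi$ and $x_\ell=\xi'$. We view $E_\ell$ as a matrix with $2n$ columns, whose image is the orthogonal complement of $\mathcal Z_\ell$ in $\mathcal B_\ell$. Finally, $E_+^\ell$ and $E_-^\ell$ denote the first $\ell$ samples of $E_+$ and the last $\ell$ samples of $E_-$. We need the following form of the turnpike property.

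**Lemma 1.** *For $\ell\geqslant n$,*
$$
E_\ell=\begin{bmatrix}E_+^\ell&E_-^\ell\end{bmatrix}+O(\rho^\ell),\qquad E_\ell^\top E_\ell=\operatorname{diag}(K_+,K_-)+O(\rho^\ell).
$$

### B. Optimal conditioning of frequency-domain data

**Definition 2.** Let $N$ be odd, and let $\omega_i=2\pi i/N$ for $i=0,\dots,(N-1)/2$. The *normalized data set on the $N$-point grid* contains, at each $\omega_i$, an orthonormal basis of $\mathcal G(\omega_i)$. The basis is multiplied by $\sqrt{1/N}$ for $i=0$ and by $\sqrt{2/N}$ otherwise.

No model is needed to form these data. Given an FRF measurement $G_i=G(e^{j\omega_i})$, a suitable basis consists of the columns of
$$
\begin{bmatrix}I\\G_i\end{bmatrix}(I+G_i^{\mathsf H}G_i)^{-1/2}.
$$

**Theorem 1.** *Let $L\geqslant2n$. For a frequency-domain data set, let $\lambda_1\leqslant\dots\leqslant\lambda_r$ be the eigenvalues of $\Gamma_L\Gamma_L^\top$ restricted to $\mathcal B_L$.*

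*(a) Every data set with $\|\Gamma_L\|\leqslant1$ satisfies*
$$
\sum_{i=1}^k\lambda_i\leqslant\sum_{i=1}^k\tau_i^2+c\rho^{L/2},\qquad k=1,\dots,r .
$$

*(b) The normalized data set on a grid with $N\geqslant L+n$ satisfies $\lambda_1>0$, $\lambda_i=1$ for $i>2n$, and*
$$
|\lambda_i-\tau_i^2|\leqslant c\rho^{\min\{L,N-L\}},\qquad i=1,\dots,2n .
$$

*Consequently,*
$$
|\kappa_L^\star-1/\beta|\leqslant c\rho^{L/2}.
$$

We make three remarks. Firstly, the obstruction in (a) has a simple explanation. Passing through the state $\xi$ costs energy $\xi^\top K_+\xi$ at the start of a long window, $\xi^\top K_-\xi$ at its end, and the sum of the two in its middle. A well-conditioned data matrix must therefore excite the state more strongly at the ends. Sinusoids cannot do this.

Secondly, (a) covers more than the condition number. By the weak majorization inequality for convex decreasing functions [15], it shows that the normalized data also minimize $\sum_i\lambda_i^{-1}$ and maximize $\sum_i\log\lambda_i$ subject to $\|\Gamma_L\|\leqslant1$. The additive error in these statements vanishes as $L$ and $N-L$ grow.

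Thirdly, the proof of (b) restricts a projector to a window and finds that only boundary modes have eigenvalues strictly between zero and one. Such restricted projectors are familiar from the study of free fermions [16].

The next result describes the optimization at a finite horizon. It adapts the known decomposition of positive semidefinite block Toeplitz matrices into sinusoids, see, e.g., [17]. Let $\mathcal T_L$ be the cone of real positive semidefinite block Toeplitz matrices, with $q\times q$ blocks, whose image lies in $\mathcal B_L$.

**Proposition 1.** *Let $L\geqslant n+1$. The matrices $\Gamma_L\Gamma_L^\top$ of frequency-domain data sets are exactly the elements of $\mathcal T_L$. Each $T\in\mathcal T_L$ arises from a data matrix with exactly $\operatorname{rank}T$ nonzero columns.*

Thus, for $L\geqslant2n$, the number $(\kappa_L^\star)^{-2}$ is the largest $t$ for which some $T\in\mathcal T_L$ satisfies $tP_L\preceq T\preceq P_L$. The optimum is attained with the least possible number $mL+n$ of nonzero columns. Moreover, Theorem 1(a) applies to all data whose Gram matrix is block Toeplitz, such as whole periods of periodic steady-state measurements.

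### C. Comparison with time-domain data

For finite trajectories $w^1,\dots,w^Q$ of lengths at least $L$, consider the matrix used in [3],
$$
\mathcal H_L=\begin{bmatrix}H_L(w^1)&\cdots&H_L(w^Q)\end{bmatrix}.
$$
If $Q$ is unrestricted, then $\kappa(\mathcal H_L)=1$ is trivially possible, by recording an orthonormal basis of $\mathcal B_L$. In fact, very few trajectories suffice.

**Theorem 2.** *For all sufficiently large $L$, there exist $Q=\operatorname{rank}C$ finite trajectories of $\Sigma$ such that $\mathcal H_L\mathcal H_L^\top=P_L$, and hence $\kappa(\mathcal H_L)=1$. Conversely, if $L\geqslant n+1$ and $\kappa(\mathcal H_L)=1$, then $Q\geqslant\operatorname{rank}C$.*

For a single-output system and a long horizon, one suitably chosen trajectory is therefore perfectly conditioned. In contrast, $\lim_{L\to\infty}\kappa_L^\star\geqslant\sqrt2$ for every system, and this limit can be arbitrarily large (Section IV-B). Theorem 2 is an existence result. Its construction uses the model, prescribes the initial states, and does not bound the lengths of the trajectories.

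## IV. Applications

### A. Recovering the trajectory space from inexact FRF measurements

Suppose that, at the frequencies of Definition 2, we measure $m$-dimensional subspaces $\hat{\mathcal G}_i$ with
$$
\operatorname{gap}(\hat{\mathcal G}_i,\mathcal G(\omega_i))\leqslant\epsilon, \tag{2}
$$
where $\hat{\mathcal G}_0$ has a real basis. For example, (2) holds if the FRF is measured with additive errors of norm at most $\epsilon$. We form $\hat\Gamma_L$ from these subspaces as in Definition 2, and let $\hat{\mathcal B}_L$ be the span of its $r$ leading left singular vectors. We write $\beta_{L,N}=\sigma_r(\Gamma_L)$ for the exact normalized data. By Theorem 1, $\beta_{L,N}\to\beta$ as $L,N-L\to\infty$.

To compare this estimate with other methods, define
$$
\mathcal R_L(\epsilon)=\inf_{\hat{\mathcal B}}\ \sup_{\Sigma'}\ \operatorname{gap}(\hat{\mathcal B},\mathcal B_L(\Sigma')).
$$
The infimum is over subspaces. The supremum is over minimal systems of order $n$ whose graphs are within gap $\epsilon$ of those of $\Sigma$ at every frequency. Each such system could have produced the measurements $\mathcal G(\omega)$. Hence, no method can guarantee an error below $\mathcal R_L(\epsilon)$ from these measurements, even if it knows $n$ and uses all frequencies.

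**Theorem 3.** *(a) Let $L\geqslant2n$ and $N\geqslant L+n$, and assume (2). If $\sigma_r(\hat\Gamma_L)>0$, then*
$$
\operatorname{gap}(\hat{\mathcal B}_L,\mathcal B_L)\leqslant\epsilon/\sigma_r(\hat\Gamma_L).
$$
*If $\epsilon<\beta_{L,N}/2$, then exactly $r$ singular values of $\hat\Gamma_L$ exceed $\epsilon$, and the gap is at most $\epsilon/(\beta_{L,N}-\epsilon)$.*

*(b) With $\vartheta=\min\{1,\sqrt{p/m}\}$,*
$$
\frac{\vartheta}{\beta}\leqslant\liminf_{L\to\infty}\liminf_{\epsilon\downarrow0}\frac{\mathcal R_L(\epsilon)}{\epsilon}\leqslant\limsup_{L\to\infty}\limsup_{\epsilon\downarrow0}\frac{\mathcal R_L(\epsilon)}{\epsilon}\leqslant\frac1\beta .
$$

The first bound in (a) can be evaluated from the data. It does not deteriorate as $L$ and $N-L$ grow, even for unstable plants. It can be viewed as a sampled, finite-horizon relative of Vinnicombe's comparison between the gap and the $\nu$-gap [18]. For $p\geqslant m$, part (b) shows that the optimal condition number $1/\beta$ is also the sensitivity of the estimation problem itself. In this worst-case, first-order sense, fitting a parametric model cannot improve on the normalized data matrix.

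### B. Example

Consider $x_{k+1}=ax_k+bu_k$, $y_k=x_k$, with $b>0$. The Riccati equations give
$$
K_+=1+\frac{a^2K_+}{1+b^2K_+},\qquad K_-^{-1}=b^2K_+ .
$$
Hence, $\mu=\sqrt{K_+/K_-}$ is the positive solution of $\mu-\mu^{-1}=(a^2+b^2-1)/b$, and
$$
\lim_{L\to\infty}\kappa_L^\star=\sqrt{1+\max\{\mu^2,\mu^{-2}\}} .
$$
The limit is $\sqrt2$ when $a^2+b^2=1$. It is approximately $4.35$ for $(a,b)=(2,1)$, and approximately $75$ for the stable plant $(a,b)=(0.5,0.01)$.

For the delay $y_{k+1}=bu_k$, with $b\leqslant1$ and $L\geqslant2$, the difference between the two kinds of data can be checked by hand. An orthonormal basis of $\mathcal B_L$ consists of the coordinate vectors of $y_0$ and $u_{L-1}$, and the vectors with $(u_k,y_{k+1})=(1,b)/\sqrt{1+b^2}$. Suppose that frequency-domain data have $\sum_i|U_i|^2=1$. Then the corresponding diagonal entries of $\Gamma_L\Gamma_L^\top$ are $b^2$, $1$ and $1+b^2$, so
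$$\kappa(\Gamma_L)\geqslant\sqrt{1+b^{-2}}.$$
Now take the trajectory $w$ of length $2L+2$ with $y_0=1$, $u_L=1$, $u_{2L+1}=b$ and all other inputs zero. It satisfies $H_L(w)H_L(w)^\top=(1+b^2)P_L$, so its condition number is one for every $b$.

## V. Conclusions

We determined the long-horizon limit of the optimal conditioning of the frequency-domain fundamental lemma. It is the reciprocal of the smaller of the forward and backward robust stability margins, and it is attained by normalizing FRF samples frequency by frequency. A few time-domain trajectories with suitable transients avoid this limit altogether. For plants with at least as many outputs as inputs, the same constant is the first-order sensitivity of the trajectory space to FRF errors at long horizons. The exact sensitivity for $p<m$, and the shortest perfectly conditioned time-domain experiment, remain open.

## References

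[1] T. J. Meijer, S. A. N. Nouwens, V. S. Dolk and W. P. M. H. Heemels, "A frequency-domain version of Willems' fundamental lemma," arXiv:2311.15284, 2023.

[2] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, 2005.

[3] H. J. van Waarde, C. De Persis, M. K. Camlibel and P. Tesi, "Willems' fundamental lemma for state-space systems and its extension to multiple datasets," *IEEE Control Syst. Lett.*, 2020.

[4] M. Ferizbegovic, H. Hjalmarsson, P. Mattsson and T. B. Schön, "Willems' fundamental lemma based on second-order moments," *IEEE Conf. Decision and Control*, 2021.

[5] E. Breukelman and H. Sandberg, "A periodic fundamental lemma and exact input reconstruction," arXiv:2612.18256, 2026.

[6] J. Coulson, H. J. van Waarde, J. Lygeros and F. Dörfler, "A quantitative notion of persistency of excitation and the robust fundamental lemma," *IEEE Control Syst. Lett.*, 2023.

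[7] J. Berberich, A. Iannelli, A. Padoan, J. Coulson, F. Dörfler and F. Allgöwer, "A quantitative and constructive proof of Willems' fundamental lemma and its implications," *American Control Conf.*, 2023.

[8] A. Padoan, J. Coulson, H. J. van Waarde, J. Lygeros and F. Dörfler, "Behavioral uncertainty quantification for data-driven control," arXiv:2204.02671, 2022.

[9] D. Jin and J. Coulson, "On the sensitivity of the subspace predictor to behavioral perturbations," arXiv:2603.17256, 2026.

[10] E. A. Jonckheere and L. M. Silverman, "A new set of invariants for linear systems—Application to reduced order compensator design," *IEEE Trans. Autom. Control*, 1983.

[11] K. Glover and D. McFarlane, "Robust stabilization of normalized coprime factor plant descriptions with $H_\infty$-bounded uncertainty," *IEEE Trans. Autom. Control*, 1989.

[12] T. T. Georgiou and M. C. Smith, "Feedback control and the arrow of time," *Int. J. Control*, 2010.

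[13] B. Roorda and S. Weiland, "Optimal angle reduction—a behavioral approach to linear system approximation," *Linear Algebra Appl.*, 2001.

[14] T. Koenings, M. Krueger, H. Luo and S. X. Ding, "A data-driven computation method for the gap metric and the optimal stability margin," *IEEE Trans. Autom. Control*, 2018.

[15] A. W. Marshall, I. Olkin and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, Springer, 2011.

[16] I. Peschel, "Calculation of reduced density matrices from correlation functions," *J. Phys. A*, 2003.

[17] L. Gurvits and H. Barnum, "Largest separable balls around the maximally mixed bipartite quantum state," *Phys. Rev. A*, 2002.

[18] G. Vinnicombe, "Frequency domain uncertainty and the graph topology," *IEEE Trans. Autom. Control*, 1993.

[19] T. Kailath, S.-Y. Kung and M. Morf, "Displacement ranks of matrices and linear equations," *J. Math. Anal. Appl.*, 1979.

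[20] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[21] P.-Å. Wedin, "Perturbation bounds in connection with singular value decomposition," *BIT*, 1972.

## Appendix – Proofs

### A. Proof of Lemma 1

An element of $\mathcal Z_\ell$, extended by zeros, is an admissible variation in both least-energy problems. Hence, $E_+^\ell\xi+E_-^\ell\xi'$ is orthogonal to $\mathcal Z_\ell$. Its initial and terminal states are $\xi+A_-^\ell\xi'$ and $A_+^\ell\xi+\xi'$, so
$$
\begin{bmatrix}E_+^\ell&E_-^\ell\end{bmatrix}=E_\ell\begin{bmatrix}I&A_-^\ell\\A_+^\ell&I\end{bmatrix}.
$$
The norms $\|E_\ell\|$ are bounded. Indeed, for $\ell\geqslant2n$ we can steer $\xi$ to zero in $n$ steps, wait, and reach $\xi'$ in $n$ steps. This proves the first estimate.

Choose $\rho_0<\rho$ larger than the spectral radii of $A_\pm$. The samples of $E_\pm$ decay as $O(\rho_0^{|k|})$. Therefore, $(E_\pm^\ell)^\top E_\pm^\ell=K_\pm+O(\rho^{2\ell})$ and $(E_+^\ell)^\top E_-^\ell=O(\ell\rho_0^\ell)=O(\rho^\ell)$. The second estimate follows. ∎

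Since each $E_\ell$ is injective, the lemma also shows that the inverses of $E_\ell^\top E_\ell$ are uniformly bounded. We use this below without comment.

### B. Proof of Theorem 1

*(a)* For $0\leqslant k\leqslant L$, let $\chi_k$ be the matrix that maps $w\in\mathcal B_L$ to its state $x_k$ and vanishes on $\mathcal B_L^\perp$. Let $X_i$ be the state vector associated with $V_i$. Then $\chi_k(W_L(\omega_i)\otimes V_i)=e^{j\omega_ik}X_i$, and hence
$$
\chi_k\Gamma_L\Gamma_L^\top\chi_k^\top=\operatorname{Re}\sum_iX_iX_i^{\mathsf H}=:\Lambda\qquad\text{for every }k. \tag{3}
$$

Take $h=\lfloor L/2\rfloor\geqslant n$. The least energy of an element of $\mathcal B_L$ with $x_h=\xi$ is
$$
\xi^\top(\chi_h\chi_h^\top)^{-1}\xi=\min_{\xi'}\|E_h(\xi',\xi)\|^2+\min_{\xi'}\|E_{L-h}(\xi,\xi')\|^2 .
$$
By Lemma 1 and (1), $(\chi_h\chi_h^\top)^{-1}=K_-+K_++O(\rho^{L/2})=I+O(\rho^{L/2})$. Since $\|\Gamma_L\|\leqslant1$, (3) gives
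$$
\Lambda\preceq\chi_h\chi_h^\top\preceq(1+c\rho^{L/2})I. \tag{4}
$$

Now let $\chi$ stack $\chi_0$ and $\chi_L$. Since $E_L$ is the least-norm right inverse of $\chi$, we have $(\chi\chi^\top)^{-1}=E_L^\top E_L$. Thus, the rows of $\Psi=(E_L^\top E_L)^{1/2}\chi$ are $2n$ orthonormal vectors in $\mathcal B_L$. By (3), both diagonal blocks of $\chi\Gamma_L\Gamma_L^\top\chi^\top$ equal $\Lambda$. This matrix is positive semidefinite, so it is bounded by (4). Lemma 1 then shows that the diagonal blocks of $\Psi\Gamma_L\Gamma_L^\top\Psi^\top$ are
$$K_\pm^{1/2}\Lambda K_\pm^{1/2}+O(\rho^L).$$
By (1) and (4), its diagonal entries, suitably ordered, are at most $\tau_i^2+c\rho^{L/2}$.

Complete the rows of $\Psi$ to an orthonormal basis of $\mathcal B_L$. In this basis, the remaining diagonal entries of $\Gamma_L\Gamma_L^\top$ are at most one. The sum of the $k$ smallest eigenvalues of a symmetric matrix is at most the sum of any $k$ diagonal entries, which proves (a).

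*(b)* Let $\Pi(\omega)$ be the orthogonal projector onto $\mathcal G(\omega)$. Since $\Pi(-\omega)$ is its complex conjugate,
$$
\Gamma_L\Gamma_L^\top=\frac1N\sum_{i=0}^{N-1}W_L(\omega_i)W_L(\omega_i)^{\mathsf H}\otimes\Pi(\omega_i)=R\,\Pi_NR^\top. \tag{5}
$$
Here, $\omega_i=2\pi i/N$, the matrix $R$ selects the first $L$ of $N$ samples, and $\Pi_N$ is the same sum with $W_N$ in place of $W_L$. Taking the discrete Fourier transform of the state equations shows that $\Pi_N$ is the orthogonal projector onto $\{w\in\mathcal B_N:x_N=x_0\}$.

Put $d=N-L\geqslant n$ and split each such trajectory at time $L$. The space is then the orthogonal sum of $\mathcal Z_L\times\{0\}$, $\{0\}\times\mathcal Z_d$, and the image of the map
$$
(\xi,\xi')\mapsto\big(E_L(\xi,\xi'),E_d(\xi',\xi)\big).
$$
Let $S$ be the Gram matrix of this map. Then $S\succeq E_L^\top E_L$, and $S=I+O(\rho^{\min\{L,d\}})$ by Lemma 1 and (1). Denoting the projector onto $\mathcal Z_L$ by $P_{\mathcal Z}$, we obtain
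$$
\Gamma_L\Gamma_L^\top=P_{\mathcal Z}+E_LS^{-1}E_L^\top. \tag{6}
$$
The eigenvalue one occurs on $\mathcal Z_L$, which has dimension $r-2n>0$. The other $2n$ eigenvalues on $\mathcal B_L$ are those of
$$
S^{-1/2}E_L^\top E_LS^{-1/2}=\operatorname{diag}(K_+,K_-)+O(\rho^{\min\{L,d\}}),
$$
and they lie in $(0,1]$. Weyl's inequality proves (b).

Finally, (a) with $k=1$ gives $\kappa_L^\star\geqslant1/\beta-c\rho^{L/2}$, and (b) with $N\geqslant2L$ gives $\kappa_L^\star\leqslant1/\beta+c\rho^L$. ∎

### C. Proof of Proposition 1

Clearly, $\Gamma_L\Gamma_L^\top\in\mathcal T_L$. Conversely, write $T=\Phi\Phi^\top\in\mathcal T_L$, where $\Phi$ has full column rank and block rows $\Phi_0,\dots,\Phi_{L-1}$. By the Toeplitz structure, the first $L-1$ and the last $L-1$ block rows have the same Gram matrix. They therefore differ by an orthogonal factor $\Omega$, so that $\Phi_k=\Phi_0\Omega^k$.

After multiplying $\Phi$ on the right by an orthogonal matrix, we may assume that $\Omega$ is block diagonal, with blocks $\pm1$ and plane rotations. A block $\pm1$ gives a real column $W_L(\omega)\otimes V$ with $\omega\in\{0,\pi\}$. A rotation gives two columns that are the real and imaginary parts of such a vector, with $\omega\in(0,\pi)$.

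The columns of $\Phi$ lie in $\mathcal B_L$, so each $W_L(\omega)\otimes V$ is a complex trajectory. Its last $L-1$ samples equal $e^{j\omega}$ times its first $L-1$ samples. Since $L-1\geqslant n$, observability gives $x_1=e^{j\omega}x_0$, and thus $V\in\mathcal G(\omega)$. ∎

### D. Proof of Theorem 2

Let $L\geqslant n+1$ and $\nu=\operatorname{rank}C$. For a $qL\times qL$ matrix $M$, let $\overline M$ and $\underline M$ be its leading and trailing principal submatrices of size $q(L-1)$. We use the displacement $\nabla M=\overline M-\underline M$ of [19], which vanishes exactly on block Toeplitz matrices. If $f$ and $g$ are the first and last $L-1$ samples of $w$, then
$$
\nabla\big(H_L(w)H_L(w)^\top\big)=ff^\top-gg^\top. \tag{7}
$$

*Step 1: necessity.* Define
$$
\Delta_+=P_{L-1}-\underline{P_L},\qquad\Delta_-=P_{L-1}-\overline{P_L},
$$
so that $\nabla P_L=\Delta_+-\Delta_-$. Both submatrices of $P_L$ are positive semidefinite contractions with image in $\mathcal B_{L-1}$. Hence, $0\preceq\Delta_\pm\preceq P_{L-1}$.

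For $v\in\mathcal B_{L-1}$, we have $v^\top\Delta_+v=\|v\|^2-\|P_L(0,v)\|^2$. Thus, $\Delta_+v=0$ if and only if $(0,v)\in\mathcal B_L$. Taking the first sample maps $\mathcal B_L$ onto $\mathcal B_1$, which has dimension $m+\nu$. Consequently,
$$\operatorname{rank}\Delta_+=(r-m)-(r-m-\nu)=\nu.$$
Moreover, $\Delta_+$ annihilates all trajectories with zero initial state. By controllability, taking the last sample also maps onto $\mathcal B_1$. The same argument therefore shows that $\Delta_-$ has rank $\nu$ and annihilates all trajectories with zero terminal state.

These two families of trajectories together span $\mathcal B_{L-1}$, because $L-1\geqslant n$. The images of $\Delta_+$ and $\Delta_-$ thus intersect trivially, and $\nabla P_L$ has exactly $\nu$ positive eigenvalues. If $\kappa(\mathcal H_L)=1$, then $\mathcal H_L\mathcal H_L^\top$ is a positive multiple of $P_L$. By (7), its displacement has at most $Q$ positive eigenvalues. Hence, $Q\geqslant\nu$.

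*Step 2: the initial and final windows.* From now on, $L$ is large. Factor $\Delta_\pm=Z_\pm Z_\pm^\top$, where $Z_\pm$ has $\nu$ columns and $\|Z_\pm\|\leqslant1$. The columns of $Z_+$ are trajectories orthogonal to all trajectories with zero initial state. Thus, $Z_+=E_{L-1}(\Xi_+,\Xi')$ for bounded matrices $\Xi_+$ and $\Xi'$. Orthogonality to $E_{L-1}(0,\cdot)$ and Lemma 1 give $\Xi'=O(\rho^L)$. Arguing likewise for $Z_-$, we find
$$
Z_\pm=E_\pm^{L-1}\Xi_\pm+O(\rho^L). \tag{8}
$$
The terminal states of $Z_+$ and the initial states of $Z_-$ are $O(\rho^L)$.

Let $T_0$ be the Gram matrix (6) for some odd $N\geqslant2L$, and put $M_\pm=K_\pm^{-1}-I$. Since $P_L=P_{\mathcal Z}+E_L(E_L^\top E_L)^{-1}E_L^\top$, Lemma 1 yields
$$
P_L-T_0=E_+^LM_+(E_+^L)^\top+E_-^LM_-(E_-^L)^\top+O(\rho^L). \tag{9}
$$
Removing the first sample of $E_+^L$ gives $E_+^{L-1}A_+$, and removing the last sample of $E_-^L$ gives $E_-^{L-1}A_-$. As $\nabla T_0=0$, applying $\nabla$ to (9) gives
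$$
\Delta_+-\Delta_-=\sum_\pm\pm E_\pm^{L-1}\big(M_\pm-A_\pm M_\pm A_\pm^\top\big)(E_\pm^{L-1})^\top+O(\rho^L).
$$
The matrix $[E_+^{L-1}\ \ E_-^{L-1}]$ has a uniformly bounded left inverse. Comparison with (8) therefore shows that $\Xi_\pm\Xi_\pm^\top=M_\pm-A_\pm M_\pm A_\pm^\top+O(\rho^L)$. Since $A_\pm$ are Schur,
$$
\sum_{k\geqslant0}A_\pm^k\Xi_\pm\Xi_\pm^\top(A_\pm^k)^\top=M_\pm+O(\rho^L). \tag{10}
$$

*Step 3: the transients.* Extend each column of $Z_+$ by $n$ samples of size $O(\rho^L)$ that steer the state to zero, followed by $L$ zeros. We call the results *heads*. Similarly, precede each column of $Z_-$ by $L$ zeros and $n$ samples of size $O(\rho^L)$ that reach its initial state from zero. We call these *tails*. Let $G_+$ and $G_-$ be the sums of $H_LH_L^\top$ over the heads and over the tails, respectively. By (7),
$$\nabla G_\pm=\pm\Delta_\pm .$$

When continued by zeros, the heads and tails differ from the columns of $E_\pm\Xi_\pm$ by $O(\rho^L)$ in norm. The windows of $E_\pm\xi$ are $E_\pm^LA_\pm^k\xi$, $k\geqslant0$, and $\|H_L(w)\|\leqslant\sqrt L\|w\|$ for every signal $w$. Hence, (10) gives
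$$
G_\pm=E_\pm^LM_\pm(E_\pm^L)^\top+O(\sqrt L\rho^L).
$$
It follows that $T=P_L-G_+-G_-$ is exactly block Toeplitz and has image in $\mathcal B_L$. By (9), $T=T_0+O(\sqrt L\rho^L)$. Theorem 1(b) then shows that $T$ is positive definite on $\mathcal B_L$ for all sufficiently large $L$. We fix such an $L$.

*Step 4: the middle part.* Let $\mathcal C$ be the set of matrices $H_L(w)H_L(w)^\top$, where $w$ is a finite trajectory that begins and ends with $L$ zeros. Such trajectories start and end in the zero state, and concatenating them adds their Gram matrices. Together with (7), this shows that $\mathcal C$ is a convex cone contained in $\mathcal T_L$.

We claim that $\mathcal C$ is dense in $\mathcal T_L$. Given $V\in\mathcal G(\omega)$, take $t$ samples of each of $\operatorname{Re}(e^{j\omega k}V)$ and $\operatorname{Im}(e^{j\omega k}V)$. Connect both signals to the zero state at each end by $n$ bounded samples, and pad them with zeros. As $t\to\infty$, the sum of their Gram matrices divided by $t$ tends to $\operatorname{Re}(ff^{\mathsf H})$, where $f=W_L(\omega)\otimes V$. The claim follows from Proposition 1.

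A convex set and its closure have the same relative interior [20, Theorem 6.3]. Since $T$ is positive definite on $\mathcal B_L$, it lies in the relative interior of $\mathcal T_L$. Thus, $T\in\mathcal C$, say $T=H_L(\tilde w)H_L(\tilde w)^\top$.

Join the $i$-th head to the $i$-th tail for $i=1,\dots,\nu$, inserting $\tilde w$ between them for $i=1$. The resulting $\nu$ trajectories satisfy
$$\mathcal H_L\mathcal H_L^\top=G_++T+G_-=P_L.\qquad∎$$

### E. Proof of Theorem 3

*(a)* As in (5), $\hat\Gamma_L\hat\Gamma_L^\top=R\hat\Pi_NR^\top$ for a real orthogonal projector $\hat\Pi_N$. The discrete Fourier transform block-diagonalizes both $\Pi_N$ and $\hat\Pi_N$, so (2) gives $\|\hat\Pi_N-\Pi_N\|\leqslant\epsilon$. The nonzero singular values of $\Gamma_L$ and $\hat\Gamma_L$ are those of $R\Pi_N$ and $R\hat\Pi_N$. Weyl's inequality yields
$$\sigma_r(\hat\Gamma_L)\geqslant\beta_{L,N}-\epsilon,\qquad\sigma_{r+1}(\hat\Gamma_L)\leqslant\epsilon.$$
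Furthermore,
$$
\|(I-P_L)\hat\Gamma_L\|=\|(I-P_L)R(\hat\Pi_N-\Pi_N)\|\leqslant\epsilon .
$$
We conclude as in [21]. Every unit vector in $\hat{\mathcal B}_L$ equals $\hat\Gamma_Lg$ with $\|g\|\leqslant1/\sigma_r(\hat\Gamma_L)$. Its distance to $\mathcal B_L$ is therefore at most $\epsilon/\sigma_r(\hat\Gamma_L)$. Since both spaces have dimension $r$, this bounds their gap.

*(b)* For the upper bound, apply the first inequality in (a) with $\Sigma'$ as the true system and the graphs of $\Sigma$ as the measurements. This gives $\mathcal R_L(\epsilon)\leqslant\epsilon/\beta_{L,N}$, and we take $N\geqslant2L$.

For the lower bound, we construct a perturbation that moves the graphs slowly and $\mathcal B_L$ quickly. We first assume that $\beta^2$ is the smallest eigenvalue of $K_-$.

*Step 1: two energy identities.* Let $\mathcal S$ be the $(n+m)$-dimensional space of triples $s=(x,w,x^+)$ that satisfy the system equations for one step. Consider the quadratic forms
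$$
J_+(s)=\|w\|^2+x^{+\top}K_+x^+-x^\top K_+x,\qquad J_-(s)=\|w\|^2+x^\top K_-x-x^{+\top}K_-x^+ .
$$
By the principle of optimality, both are nonnegative on $\mathcal S$. Their kernels $\mathcal N_+$ and $\mathcal N_-$ in $\mathcal S$ consist of the first steps of optimal futures and the last steps of optimal pasts, respectively. Both kernels have dimension $n$. In particular, there is a linear map $v:\mathcal S\to\mathbb R^m$ such that
$$
\|v(s)\|^2=\|w\|^2+x^{+\top}K_+x^+-x^\top K_+x. \tag{11}
$$

For $d=(\zeta,\eta,\zeta^+)$, define $\langle d,s\rangle=\zeta^\top x+\eta^\top w-\zeta^{+\top}x^+$. Let $\mathcal S^\circ$ be the annihilator of $\mathcal S$, which has dimension $n+p$. The map
$$(x,w,x^+)\mapsto(K_-x,w,K_-x^+)$$
identifies the $J_-$-orthogonal complement of $\mathcal S$ with $\mathcal S^\circ$.

On the whole space, $J_-$ is nondegenerate with $n$ negative squares, and $\mathcal N_-$ is a totally isotropic subspace of dimension $n$. Hence, $J_-$ is nonnegative on the $J_-$-orthogonal complement of $\mathcal N_-$, with kernel $\mathcal N_-$. The complement of $\mathcal S$ lies in this space and contains $\mathcal N_-$. Thus, there is a linear map $e:\mathcal S^\circ\to\mathbb R^p$ such that
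$$
\|e(d)\|^2=\|\eta\|^2+\zeta^\top K_-^{-1}\zeta-\zeta^{+\top}K_-^{-1}\zeta^+ , \tag{12}
$$
and its kernel is the image of $\mathcal N_-$. An element of this kernel is determined by $\zeta^+$ and satisfies $\zeta=K_-A_-K_-^{-1}\zeta^+$. It follows that $d\mapsto(\zeta^+,e(d))$ is a bijection from $\mathcal S^\circ$ to $\mathbb R^{n+p}$, and that
$$
\zeta=K_-A_-K_-^{-1}\zeta^++B^\circ e(d) \tag{13}
$$
for some matrix $B^\circ$.

*Step 2: the perturbation.* Take a unit vector $\xi$ with $\xi^\top K_-\xi=\beta^2$. Let $s_k$, $k<0$, be the steps of $E_-\xi$, and let $v_k=v(s_k)$. Summing (11) gives
$$\sum_{k<0}\|v_k\|^2=\xi^\top(K_-+K_+)\xi=1.$$
Choose $\Delta\in\mathbb R^{p\times m}$ with $\|\Delta\|\leqslant1$ and $\sum_k\|\Delta v_k\|^2\geqslant\vartheta^2$. If $p\geqslant m$, take an isometry. Otherwise, take as its rows $p$ leading orthonormal eigenvectors of $\sum_kv_kv_k^\top$.

Choose a linear map $\Theta:\mathcal S\to\mathbb R^{2n+q}$ with $\langle d,\Theta s\rangle=e(d)^\top\Delta v(s)$ for all $d\in\mathcal S^\circ$ and $s\in\mathcal S$. For small $|\delta|$, the space $\mathcal S_\delta=(I+\delta\Theta)\mathcal S$ is still a graph over $(x,u)$. It therefore defines a minimal system $\Sigma_\delta$ of order $n$, with matrices that are smooth in $\delta$. A dot denotes the derivative at $\delta=0$. Every smooth curve $s(\delta)\in\mathcal S_\delta$ satisfies $\dot s-\Theta s(0)\in\mathcal S$, and hence
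$$
\langle d,\dot s\rangle=e(d)^\top\Delta v(s(0)),\qquad d\in\mathcal S^\circ. \tag{14}
$$
Identities (11), (12) and (14) extend to complex vectors, with conjugate transposes.

*Step 3: the graphs.* Let $z=e^{j\omega}$, $V\in\mathcal G(\omega)$ and $\eta\perp\mathcal G(\omega)$. The functional $s\mapsto\eta^{\mathsf H}w$ vanishes on those elements of the complexified $\mathcal S$ with $x^+=zx$. Hence, there is a $\zeta$ such that $d=(\zeta,\eta,z\zeta)$ lies in the complexified $\mathcal S^\circ$.

Let $V(\delta)=\Pi_\delta(\omega)V$, with state vector $X(\delta)$, and let $s(\delta)=(X(\delta),V(\delta),zX(\delta))$. Since $|z|=1$, the state terms cancel in (11), (12) and (14). We obtain
$$|\eta^{\mathsf H}\dot\Pi(\omega)V|\leqslant\|\eta\|\|V\|.$$
The derivative of an orthogonal projector satisfies $\|\dot\Pi\|=\|(I-\Pi)\dot\Pi\Pi\|$, so $\|\dot\Pi(\omega)\|\leqslant1$. By joint smoothness in $(\delta,\omega)$ and compactness of the circle,
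$$
\sup_\omega\operatorname{gap}(\mathcal G_\delta(\omega),\mathcal G(\omega))\leqslant|\delta|+O(\delta^2). \tag{15}
$$

*Step 4: the trajectory spaces.* Starting from $\zeta_0=0$, define $d_k=(\zeta_k,\eta_k,\zeta_{k+1})\in\mathcal S^\circ$ for $k=-1,-2,\dots$ by $e(d_k)=\Delta v_k$. By (13), $\zeta_k\to0$ as $k\to-\infty$. On the window $-L\leqslant k\leqslant-1$, put
$$a_L^2=\sum_k\|\Delta v_k\|^2,\qquad\eta=(\eta_{-L},\dots,\eta_{-1}).$$
Summing (12) gives $\|\eta\|\leqslant a_L$.

Let $w(\delta)=P_L(\delta)E_-^L\xi$, and let $\gamma_L=\|\dot P_L\|$. Then $\|\dot w\|\leqslant\beta\gamma_L$. The initial state $x_{-L}(\delta)$ is obtained from the first $n$ samples of $w(\delta)$ by a matrix that is smooth in $\delta$ and independent of $L$. Thus, $\|\dot x_{-L}\|\leqslant c(\gamma_L+1)$. Summing (14) over the window yields
$$
a_L^2=\eta^\top\dot w+\zeta_{-L}^\top\dot x_{-L}\leqslant a_L\beta\gamma_L+c\|\zeta_{-L}\|(\gamma_L+1).
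$$
Since $\lim_La_L\geqslant\vartheta$ and $\zeta_{-L}\to0$, we conclude that
$$\liminf_{L\to\infty}\gamma_L\geqslant\vartheta/\beta.$$

By (15), both $\Sigma_\delta$ and $\Sigma_{-\delta}$ are admissible in $\mathcal R_L(\epsilon)$ for some $\delta=\epsilon-O(\epsilon^2)$. For fixed $L$, the triangle inequality gives
$$
\mathcal R_L(\epsilon)\geqslant\tfrac12\|P_L(\delta)-P_L(-\delta)\|=\epsilon\gamma_L+o(\epsilon),
$$
which proves the lower bound in this case.

If $\beta^2$ is instead the smallest eigenvalue of $K_+$, exchange $x$ with $x^+$ and the subscripts $+$ with $-$ throughout. Step 4 then uses the optimal future on $0\leqslant k\leqslant L-1$, and the terminal state is recovered from the last $n$ samples. The remainder of the argument is unchanged. ∎
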